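\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pl}{\mathcal{P}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Tight Tracking Bounds for Distributed Time-Varying Optimization with Asynchronous Objective Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The existing tracking bound for block coordinate descent with asynchronous objective sampling covers only quadratic programs, deteriorates with the dimension, and need not vanish as sampling becomes frequent. We prove a dimension-free bound for all smooth, $\xi$-strongly convex objectives. If gradients drift at rate $V$, samples have age at most $\Delta$, and agents' computation rates differ by a factor of at most $M$, then sampling causes an error of $O(\sqrt{M}\,V\Delta/\xi)$. We show that this order is attained by quadratic programs, however fast the agents compute. We also show that unsynchronized local timers remove the factor $\sqrt M$. In the limit of fast computation they give the error $V\Delta/\xi$, which no deterministic algorithm can improve.
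\end{abstract}

\section{Introduction}

Networks in robotics, power systems, and signal processing must often follow the minimizer of an objective that changes while it is being minimized~\cite{simonetto}. Each agent sees the objective through samples taken on its own schedule, so the agents may never hold the same problem. Behrendt, Bell, and Hale~\cite{bbh} studied this situation for quadratic programs (QPs) on compact polyhedra, using block coordinate descent (BCD) with asynchronous sampling, computations, and communications.

Their main result~\cite[Theorem 3]{bbh} bounds a cost error by a geometrically decaying term plus a sampling term. In dimension $n$, the sampling term is proportional to the power $1/(n+2)$ of the larger of two $L^2$ distances. One distance is $O(\Delta)$, where $\Delta$ bounds the time between an agent's samples. The other involves an auxiliary function and need not vanish as $\Delta\to0$. The result also requires an unquantified number of iterations between any two sampling times.

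This paper determines, up to an absolute constant, the worst-case tracking error of the same algorithm for small stepsizes. Let $\xi$ be the strong convexity parameter, $V$ the rate at which gradients drift, and $M$ a bound on the ratio of agents' computation rates. Our contributions are as follows.
\begin{itemize}
\item We prove a tracking bound whose sampling term is $12\sqrt M\,V\Delta/\xi$. It holds at every iteration, without timescale separation, for all smooth strongly convex objectives on products of closed convex sets (Theorem~\ref{thm:main}). For the quantity studied in~\cite{bbh}, it gives a sampling term of $O(\Delta)$ (Corollary~\ref{cor:qp}).
\item We construct QPs on which the error returns forever to at least $\sqrt M\,V\Delta/(150\xi)$, however many iterations separate the samples (Theorem~\ref{thm:lower}). The factor $\sqrt M$ is absent if either sampling or computation is synchronous (Corollary~\ref{cor:sync}), so it comes from their interaction.
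\item We find the order of the largest sampling period that guarantees bounded iterates for unconstrained QPs (Corollary~\ref{cor:threshold}).
\item We show that pacing the computations with local timers attains, in the limit of fast computation, the exact minimax error $V\Delta/\xi$ (Theorem~\ref{thm:paced}).
\end{itemize}

Asynchronous BCD is applied to time-varying problems in~\cite{bh,blbh,pooley}, where all agents switch to a new objective together. Bernstein and Dall'Anese~\cite{bernstein} obtain a tracking bound that is linear in the error of an inexact update map. Their agents compute at every step, and the map must contract in the maximum norm, or in the Euclidean norm with a sufficiently small modulus. Strong convexity implies neither condition.

Our upper bound follows the scheme of Tseng~\cite{tseng}, also used in~\cite{bbh}, which pairs a descent inequality with an error bound over windows of iterations. For $N$ agents our stepsize scales as $1/\sqrt N$, compared with $1/N$ in~\cite{bbh}; this scaling appears for static problems in Zhou et al.~\cite{zhou}. Wang et al.~\cite{wang} show that unequal update rates can destabilize gradient play in quadratic games. Our lower bound quantifies a related effect, in which an asymmetry of order $\xi/\sqrt M$ is enough. It borrows two classical ideas: a layered medium conducts according to an arithmetic mean along its layers and a harmonic mean across them~\cite{milton}, and a stable linear system can become unstable when its axes rotate~\cite{markus}. Local clocks have been used to equalize action rates in game-theoretic learning~\cite{swenson}.

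Section~\ref{sec:problem} states the problem and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:conv} proves the tracking bound, Section~\ref{sec:tight} treats tightness and pacing, and Section~\ref{sec:concl} concludes.

\noindent\textbf{Notation} We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\Pi_{\mathcal Z}$ for the Euclidean projection onto $\mathcal Z$. The largest absolute entry of $x$ is $\|x\|_\infty$, and $\dist_\infty$ is the corresponding distance. The $i$th block of $x$ is $x_i$, the gradient with respect to it is $\nabla_i$, and $A^{[i]}$ is the $i$th block of rows of $A$.

\section{Problem Formulation}\label{sec:problem}

\begin{problem}\label{prob}
Given $f:\R^n\times\R\to\R$ and $\X\subseteq\R^n$, use $N$ agents that sample, compute, and communicate asynchronously to track
\[
x^*(t)=\argmin_{x\in\X}f(x;t).
\]
\end{problem}

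We write $f^*(t)=f(x^*(t);t)$ and make two assumptions on the objective.

\begin{assumption}\label{as:convex}
We have $\X=\X_1\times\dots\times\X_N$, where each $\X_i$ is non-empty, closed, and convex. Each $f(\cdot;t)$ is $\xi$-strongly convex with $L$-Lipschitz gradient, where $0<\xi\le L$.
\end{assumption}

\begin{assumption}\label{as:drift}
For each $i\in[N]$ there is $V_i\ge0$ with $\|\nabla_if(x;t)-\nabla_if(x;t')\|\le V_i|t-t'|$ for all $x\in\X$ and all $t,t'$. We set $V=(\sum_iV_i^2)^{1/2}$.
\end{assumption}

The problems in~\cite{bbh} are the special case in which $\X$ is a compact polyhedron and
\begin{equation}\label{eq:qp}
f(x;t)=\tfrac12x^TQ(t)x+r(t)^Tx,
\end{equation}
where $Q(t)$ is symmetric and $Q^{[i]}$, $r^{[i]}$ are Lipschitz in time with constants $L_Q^{[i]}$, $L_r^{[i]}$. (The factor $\frac12$ matches the update law used there.) Assumption~\ref{as:drift} then holds with
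\begin{equation}\label{eq:Vqp}
V_i=L_Q^{[i]}R+L_r^{[i]},\qquad R=\max_{x\in\X}\|x\|.
\end{equation}

\section{Asynchronous Update Law}\label{sec:alg}

\subsection{Timescales}

Computations and communications are indexed by ticks $k=0,1,\dots$. Tick $k$ is assigned a time $t(k)$, which is non-decreasing in $k$. At tick $k$, agent $i$ holds the function $\nabla_if(\cdot;\theta_i(k))$, sampled at time $\theta_i(k)$.

\begin{assumption}\label{as:sample}
There is $\Delta\ge0$ with $t(k)-\Delta\le\theta_i(k)\le t(k)$ for all $i$ and $k$.
\end{assumption}

New samples may arrive at every tick, so no timescale separation is imposed.

\subsection{Asynchronous Block Coordinate Descent}

Agent $i$ owns the block $x_i(k)$ of the true state $x(k)$ and updates it at the ticks in a set $\K^i$, with stepsize $\gamma_i(k)$. Its local copy $x^i(k)$ of the state has blocks $x_j(\tau^i_j(k))$, where $\tau^i_i(k)=k$. Algorithm~\ref{alg} is the classical method of~\cite[Chapter 7]{bt}, run on sampled objectives as in~\cite{bbh}.

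\begin{algorithm}[ht]
\caption{Asynchronous projected BCD}\label{alg}
Start from $x(0)\in\X$. At each tick $k$, each agent $i$ sets
\[
x_i(k+1)=\begin{cases}
\Pi_{\X_i}\big[x_i(k)-\gamma_i(k)u_i(k)\big]&k\in\K^i,\\
x_i(k)&k\notin\K^i,
\end{cases}
\qquad u_i(k)=\nabla_if\big(x^i(k);\theta_i(k)\big).
\]
\end{algorithm}

\begin{assumption}\label{as:async}
There are an integer $B\ge1$ and numbers $M\ge1$ and $\gamma>0$ such that, for all $i,j\in[N]$:
\begin{enumerate}
\item $\max\{0,k-B+1\}\le\tau^i_j(k)\le k$ for all $k$;
\item $\gamma_i(k)\ge\gamma$ for all $k\in\K^i$;
\item every set $W$ of $B$ consecutive ticks meets $\K^i$, and $\sum_{k\in W\cap\K^i}\gamma_i(k)\le M\gamma$.
\end{enumerate}
\end{assumption}

With a constant stepsize $\gamma_i(k)=\gamma$, each agent computes between $1$ and $M$ times in any $B$ consecutive ticks. The choice $M=B$ is then the usual partial asynchrony assumption of~\cite{bt,bbh}. We keep $M$ separate from $B$ to distinguish unequal computation rates from communication delays.

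\section{Convergence of Algorithm~\ref{alg}}\label{sec:conv}

We compare the iterates directly with the solution of Problem~\ref{prob}.

\subsection{Analyzing the Objective in Problem~\ref{prob}}

For $x\in\X$ define
\[
e(x;t)=\sqrt{2\big(f(x;t)-f^*(t)\big)/\xi},\qquad e(k)=e\big(x(k);t(k)\big).
\]
Strong convexity gives $\|x-x^*(t)\|\le e(x;t)$, so $e$ controls both the cost error and the distance to the minimizer.

\begin{lemma}\label{lem:drift}
Under Assumptions~\ref{as:convex} and~\ref{as:drift}, $e(x;t')\le e(x;t)+V|t-t'|/\xi$ for all $x\in\X$. In particular, $\|x^*(t)-x^*(t')\|\le V|t-t'|/\xi$.
\end{lemma}

\begin{proof}
Let $\varepsilon=V|t-t'|$, $y=x^*(t')$, $d=\|y-x^*(t)\|$, and $e=e(x;t)$. The gradient of $f(\cdot;t')-f(\cdot;t)$ has norm at most $\varepsilon$ on the segment from $x$ to $y$, whose length is at most $e+d$. Also, $f(y;t)\ge f^*(t)+\xi d^2/2$. Hence
\[
f(x;t')-f(y;t')\le\frac\xi2e^2-\frac\xi2d^2+\varepsilon(e+d)\le\frac\xi2\Big(e+\frac\varepsilon\xi\Big)^2 .
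\]
The second claim follows by taking $x=x^*(t)$.
\end{proof}

\subsection{The Tracking Bound}

Let $s(l)=x(l+1)-x(l)$. For a set $W$ of at most $B$ consecutive ticks, define
\[
S(W)=\sum_{i=1}^N\sum_{l\in W\cap\K^i}\frac{\gamma}{\gamma_i(l)}\|s_i(l)\|^2 .
\]
The Cauchy--Schwarz inequality and Assumption~\ref{as:async} give
\begin{equation}\label{eq:cs}
\sum_{i=1}^N\Big(\sum_{l\in W}\|s_i(l)\|\Big)^2\le M\,S(W).
\end{equation}

Fix a tick $k$ and let $\nu=\lfloor k/B\rfloor$. Set $k_{-1}=0$ and $k_j=k-(\nu-j)B$ for $0\le j\le\nu$, and let $W_j=\{k_{j-1},\dots,k_j-1\}$. The window $W_0$ has fewer than $B$ ticks and may be empty. Every other window has exactly $B$ ticks. Put $S_{-1}=0$ and
\[
S_j=S(W_j),\quad Z_j=\frac{3S_j+S_{j-1}}{\gamma^2},\quad H_j=t(k_j)-t(k_{j-1}),\quad h_j=\frac{VH_j}{\xi},\quad \varepsilon_j=V(\Delta+H_j).
\]

\begin{lemma}\label{lem:window}
Let Assumptions~\ref{as:convex}--\ref{as:async} hold with $\gamma\le1/(2LM\sqrt N)$. Then
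\begin{align}
\frac\xi2e(k_j)^2&\le\frac\xi2\big(e(k_{j-1})+h_j\big)^2-\frac{3S_j}{8\gamma}+\frac{S_{j-1}}{4\gamma}+2\gamma M\varepsilon_j^2
&&(0\le j\le\nu),\label{eq:descent}\\
\xi\,e(k_j)&\le\varepsilon_j+\sqrt{Z_j}&&(1\le j\le\nu).\label{eq:errbound}
\end{align}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:window}.
\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:convex}--\ref{as:async} hold with $\gamma\le1/(2LM\sqrt N)$, and let $\rho=1-\gamma\xi/65$. At every tick $k$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
e(k)\le\rho^{\lfloor k/B\rfloor}e(0)+\frac{12\sqrt M\,V\Delta}{\xi}
+\frac{2V}{\xi}\sum_{l=1}^k\rho^{\lfloor(k-l)/B\rfloor}\big(t(l)-t(l-1)\big).
\end{equation}
In particular, if
\begin{equation}\label{eq:H}
t(l+B)-t(l)\le H\quad\text{for all }l,
\end{equation}
then
\begin{equation}\label{eq:mainH}
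\|x(k)-x^*(t(k))\|\le e(k)\le\rho^{\lfloor k/B\rfloor}e(0)+\frac V\xi\Big(12\sqrt M\,\Delta+\frac{130H}{\gamma\xi}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\mu=\gamma\xi/32$. Since $\gamma\xi M\le\frac12$, we have $\mu\le\mu M\le\frac1{64}$. Define $E_j\ge0$ by
\begin{equation}\label{eq:E}
E_j^2=e(k_j)^2+\frac{9S_j}{16\gamma\xi},
\end{equation}
so that $E_{-1}=e(0)$. Adding $9S_j/(32\gamma)$ to~\eqref{eq:descent} and multiplying by $2/\xi$ gives
\begin{equation}\label{eq:rec1}
E_j^2\le(E_{j-1}+h_j)^2-\frac{2\mu Z_j}{\xi^2}+\frac{128\mu M\varepsilon_j^2}{\xi^2}.
\end{equation}
For $j\ge1$, inequality~\eqref{eq:errbound} and $S_j\le\gamma^2Z_j/3$ give
\[
\xi^2E_j^2\le3\varepsilon_j^2+\tfrac32Z_j+\tfrac3{16}\gamma\xi Z_j\le3\varepsilon_j^2+2Z_j .
\]
We use this to eliminate $Z_j$ from~\eqref{eq:rec1}. With $b=12\sqrt M\,V\Delta/\xi$ and $128M+3\le144M$, the result is
\begin{equation}\label{eq:rec2}
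(1+\mu)E_j^2\le(E_{j-1}+h_j)^2+\mu\big(b+12\sqrt M\,h_j\big)^2 .
\end{equation}

Let $Y_j=\max\{E_j-b,0\}$. The right side of~\eqref{eq:rec2} is at most the squared norm of the vector
\[
b\,(1,\sqrt\mu)+(Y_{j-1},0)+h_j\big(1,12\sqrt{\mu M}\big)\in\R^2 .
\]
Since $1+144\mu M\le4$, the triangle inequality gives $\sqrt{1+\mu}\,E_j\le\sqrt{1+\mu}\,b+Y_{j-1}+2h_j$. Moreover, $(1+\mu)^{-1/2}\le1-\frac{\mu}{2(1+\mu)}\le\rho$. Therefore
\[
Y_j\le\rho\,(Y_{j-1}+2h_j)\qquad(1\le j\le\nu).
\]
For $j=0$, inequality~\eqref{eq:rec1} gives~\eqref{eq:rec2} without the factor $1+\mu$. Thus $E_0\le e(0)+\sqrt\mu\,b+2h_0$, and $Y_0\le e(0)+2h_0$. Iterating,
\begin{equation}\label{eq:Efinal}
e(k)\le E_\nu\le b+\rho^\nu e(0)+2\sum_{j=0}^\nu\rho^{\nu-j}h_j .
\end{equation}
This is~\eqref{eq:main}, because $\lfloor(k-l)/B\rfloor=\nu-j$ whenever $k_{j-1}<l\le k_j$. Under~\eqref{eq:H} we have $h_j\le VH/\xi$, and summing the geometric series gives~\eqref{eq:mainH}.
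\end{proof}

The term with $\Delta$ in~\eqref{eq:mainH} is the error caused by sampling. It does not otherwise depend on $n$, $N$, $L$, or the communication delays. The term with $H$ is the lag caused by finite computing speed.

\subsection{Quadratic Programs and Synchronization Corollaries}

In the notation of~\cite{bbh}, let $t_0<t_1<\cdots$ be the times at which some agent samples, and let each agent sample at least every $\Delta$ units of time. There are $\kappa_z$ ticks after time $t_z$, and $\eta_z=\kappa_0+\dots+\kappa_z$. Thus $t(0)=t_0$ and $t(k)=t_z$ for $\eta_{z-1}<k\le\eta_z$, where $\eta_{-1}=0$. For the QP~\eqref{eq:qp}, the aggregate objective is $g(x;t_z)=\frac12x^T\Upsilon_zx+\Xi_z^Tx$, where $\Upsilon_z$ and $\Xi_z$ stack the rows $Q^{[i]}$ and $r^{[i]}$ that the agents hold at time $t_z$.

\begin{corollary}\label{cor:qp}
Consider the QP~\eqref{eq:qp} with $\X$ compact and $V_i$ from~\eqref{eq:Vqp}. Let the hypotheses of Theorem~\ref{thm:main} hold with $M=B$, and let $\kappa_z>pB$ for all $z$, where $p\ge1$ is an integer. Then
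\begin{gather}
e(\eta_z)\le\rho^{(z+1)p}e(0)+\Big(12\sqrt B+\frac{2\rho^p}{1-\rho^p}\Big)\frac{V\Delta}{\xi},\label{eq:cor}\\
|g(x(\eta_z);t_z)-f^*(t_z)|\le RV\Delta+\frac\xi2e(\eta_z)^2.\label{eq:corg}
\end{gather}
\end{corollary}

\begin{proof}
The non-zero terms of the sum in~\eqref{eq:main} occur at $l=\eta_{y-1}+1$ with $1\le y\le z$. For these, $t(l)-t(l-1)\le\Delta$ and $\eta_z-l\ge(z-y+1)pB$. This gives~\eqref{eq:cor}. For~\eqref{eq:corg}, note that $|g(x;t_z)-f(x;t_z)|\le\sum_i\|x_i\|V_i\Delta\le RV\Delta$ on $\X$.
\end{proof}

The left side of~\eqref{eq:corg} is the quantity bounded in~\cite[Theorem 3]{bbh}. After the transient it is $O(\Delta)$, and the error in the true cost is $O(\Delta^2)$.

\begin{corollary}\label{cor:sync}
If all agents sample at the same times, then the term $12\sqrt B$ in~\eqref{eq:cor} can be deleted. If instead each agent computes exactly every $B$ ticks with stepsize $\gamma$, then it can be replaced by $12$.
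\end{corollary}

\begin{proof}
In the first case $\theta_i(k)=t(k)$, so~\eqref{eq:main} holds without its middle term. In the second case it holds with $M=1$.
\end{proof}

\section{Tightness of the Tracking Bound}\label{sec:tight}

Throughout this section $V,\Delta,H>0$, stepsizes are constant, and
\[
\E=\frac V\xi\Big(\Delta+\frac H{\gamma\xi}\Big).
\]

\subsection{Lower Bounds for Algorithm~\ref{alg}}\label{ss:lower}

A scalar example accounts for the lag term. Take $\X=\R$, $f(x;t)=\frac\xi2(x-Vt/\xi)^2$, $t(k)=kH/B$, and $\theta_1(k)=t(k)-\Delta$, with computations at the multiples of $B$. The error $d_j=x^*(t(jB))-x(jB)$ obeys
\[
d_{j+1}=(1-\gamma\xi)d_j+\gamma V\Delta+VH/\xi,
\]
so $d_j\to\E$. Adding uncoupled agents with static objectives extends the example to any $N$.

The factor $\sqrt M$ requires coupled agents. For an integer $m\ge1$, let $\Omega=\{-1,1\}^m$ and $n=N=2^{m+1}$. We view $x\in\R^n$ as a function $\sigma\mapsto x(\sigma)\in\R^2$ on $\Omega$, and each agent owns one scalar entry. Let $\Pl$ be the plane of constant functions. For a $2\times2$ matrix $G$, let $\widehat G$ map $x$ to the constant function $G\bar x$, where $\bar x=2^{-m}\sum_\sigma x(\sigma)$. Set
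\[
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
\delta_1=\frac8{\sqrt M}.
\]
The next lemma shows that a skew-symmetric perturbation of size at most $\delta_1$ can sustain an oscillation.

\begin{lemma}\label{lem:orbit}
Let $256\le M\le B$ be integers. There are $m$, a symmetric matrix $Q_0\succeq I$, and $\gamma_0>0$ with the following property. For each $\gamma\in(0,\gamma_0]$ there are periodic sets $\K^i$ satisfying Assumption~\ref{as:async} for which the iteration
\begin{equation}\label{eq:linear}
x_i(k+1)=\begin{cases}
x_i(k)-\gamma\big((Q_0-\delta\widehat J\,)x(k)\big)_i&k\in\K^i,\\
x_i(k)&k\notin\K^i
\end{cases}
\end{equation}
has:
\begin{enumerate}
\item[(a)] for some $\delta\in(0,\delta_1)$, a periodic orbit with $\max_k\|x(k)\|_\infty=1$ and $\dist_\infty(x(k),\Pl)\le\frac1{20}$ for all $k$;
\item[(b)] for $\delta=\delta_1$, an unbounded orbit.
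\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:orbit}.
\end{proof}

Asynchronous sampling produces exactly such a perturbation.

\begin{theorem}\label{thm:lower}
Fix $\xi,V,\Delta>0$ and integers $256\le M\le B$. There are $N$, $L$, and $\gamma_0>0$ such that the following holds for every $\gamma\in(0,\gamma_0]$. There exist a QP on a box, sampling times, a computation schedule without communication delays, and an initial point such that, for every choice of the times $t(k)$, Assumptions~\ref{as:convex}--\ref{as:async} hold with $V_i$ from~\eqref{eq:Vqp} and Algorithm~\ref{alg} has
\[
\limsup_{k\to\infty}\|x(k)-x^*(t(k))\|\ge\frac{\sqrt M\,V\Delta}{150\,\xi}.
\]
\end{theorem}

\begin{proof}
Take the schedule, $\delta$, and the orbit from Lemma~\ref{lem:orbit}(a). Let $\phi$ be the triangular wave equal to $\delta$ at the multiples of $\Delta$ and to $-\delta$ at the odd multiples of $\Delta/2$. Set
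\[
\X=[-1,1]^n,\qquad Q(t)=Q_0+\phi(t)\widehat\Sigma,\qquad r(t)=0 .
\]
The matrix $\widehat\Sigma$ is symmetric with norm $1$, and $\delta_1\le\frac12$. Thus Assumption~\ref{as:convex} holds with $\xi=\frac12$ and $L=\|Q_0\|+1$, and $x^*(t)=0$. Each row of $\widehat\Sigma$ has norm $2^{-m/2}$, so we may take $L_Q^{[i]}=4\delta_12^{-m/2}/\Delta$ and $L_r^{[i]}=0$. Since $R=\sqrt N=2^{(m+1)/2}$, we obtain $V=8\delta_12^{m/2}/\Delta$, that is,
\[
\sqrt M\,V\Delta/\xi=128\cdot2^{m/2}.
\]

Let the owners of the first components of the $x(\sigma)$ sample at the multiples of $\Delta$. Let the other agents sample at the odd multiples of $\Delta/2$. The first group always holds rows with $\phi=\delta$, and the second always holds rows with $\phi=-\delta$. The stacked matrix is therefore always $Q_0-\delta\widehat J$. The orbit lies in $\X$, so the projections have no effect and it is an orbit of Algorithm~\ref{alg}.

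At least once per period, some entry of $x(k)$ has absolute value $1$. Since $\dist_\infty(x(k),\Pl)\le\frac1{20}$, all $2^m$ entries in the same group then have absolute value at least $0.9$. Hence $\|x(k)\|\ge0.9\cdot2^{m/2}$, and $0.9/128>1/150$.

Finally, multiplying $f$ by a constant and dividing $\gamma$ by it gives any prescribed $\xi$. Dilating $\X$ and the orbit then gives any prescribed $V$. Neither operation changes the ratio of the error to $V/\xi$.
\end{proof}

For $M<256$, the scalar example already has error $\E\ge\sqrt M\,V\Delta/(16\xi)$. Consequently, for all integers $1\le M\le B$ there are $N$ and $L$ such that, for all small $\gamma$ and all $H$, the worst-case asymptotic error of Algorithm~\ref{alg} is within an absolute factor of
\[
\frac V\xi\Big(\sqrt M\,\Delta+\frac H{\gamma\xi}\Big).
\]

\begin{remark}
The analysis in~\cite{bbh} identifies the stacked update direction with $\nabla g$, which requires $\Upsilon_z$ to be symmetric. In the proof above, $g(x;t_z)=\frac12x^TQ_0x$ is strongly convex, yet the iterates do not approach its minimizer, for arbitrarily small stepsizes and arbitrarily large $\kappa_z$. The convergence asserted in~\cite[Lemma 1]{bbh}, on which Theorems 2 and 3 there rely, therefore needs a further hypothesis. None of our proofs uses those results.
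\end{remark}

For unconstrained QPs, Assumption~\ref{as:drift} can fail, and the same mechanism then decides stability. Let $\Lambda$ and $\Lambda_r$ be the Euclidean norms of the vectors $(L_Q^{[i]})_i$ and $(L_r^{[i]})_i$.

\begin{corollary}\label{cor:threshold}
Consider the QP~\eqref{eq:qp} with $\X=\R^n$ and $\|x^*(t)\|\le R_*$ for all $t$. Let Assumptions~\ref{as:convex}, \ref{as:sample}, \ref{as:async} and~\eqref{eq:H} hold with $\gamma\le1/(2LM\sqrt N)$, and set $\Theta=\big(12\sqrt M\Delta+130H/(\gamma\xi)\big)/\xi$. If $\Lambda\Theta<1$, then
\[
\sup_ke(k)\le\frac{e(0)+\Theta(\Lambda R_*+\Lambda_r)}{1-\Lambda\Theta}.
\]
Conversely, for integers $256\le M\le B$ there is such a QP with $\Lambda\Delta\le91\xi/\sqrt M$ on which, for all small $\gamma$ and all $H$, some admissible run of Algorithm~\ref{alg} is unbounded.
\end{corollary}

\begin{proof}
Fix $k$ and let $\bar e=\max_{l\le k}e(l)$. Up to tick $k$, the proof of Theorem~\ref{thm:main} uses Assumption~\ref{as:drift} only at true states and on segments joining them to minimizers. These points have norm at most $R_*+\bar e$, so~\eqref{eq:mainH} holds with $V\le\Lambda(R_*+\bar e)+\Lambda_r$. Hence $\bar e\le e(0)+\Theta\big(\Lambda(R_*+\bar e)+\Lambda_r\big)$, which gives the first claim.

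For the converse, use the objective and sampling times in the proof of Theorem~\ref{thm:lower} with $\delta=\delta_1$, and apply Lemma~\ref{lem:orbit}(b). There $\Lambda\Delta=4\sqrt2\,\delta_1=64\sqrt2\,\xi/\sqrt M$.
\end{proof}

With fast computation, the critical sampling period thus has order $\xi/(\Lambda\sqrt M)$.

\subsection{Removing the Factor $\sqrt M$}

In the \emph{paced} version of Algorithm~\ref{alg}, agent $i$ has an arbitrary offset $o_i\in\{0,\dots,B-1\}$. In each of its windows $\{o_i+jB,\dots,o_i+(j+1)B-1\}$, $j\ge0$, it computes at the first tick that belongs to $\K^i$. It skips all other computations. Agents need to count ticks, but they need no common origin and exchange no extra messages.

\begin{theorem}\label{thm:paced}
Let Assumptions~\ref{as:convex}--\ref{as:async} and~\eqref{eq:H} hold, and let $\gamma\le1/(6L\sqrt N)$. For an absolute constant $C$, the paced algorithm satisfies
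\begin{equation}\label{eq:paced}
\limsup_{k\to\infty}\|x(k)-x^*(t(k))\|\le\Big(1+CL\sqrt{N\gamma/\xi}\Big)\,\E .
\end{equation}
Conversely, if $H<\Delta$ and $t(k)\to\infty$, then every deterministic algorithm that knows $f$ only through past samples has asymptotic error at least $V(\Delta-H)/\xi$ on some QP satisfying these assumptions.
\end{theorem}

\begin{proof}
Any $2B$ consecutive ticks contain one whole window of each agent and meet at most three. The paced run therefore satisfies the hypotheses of Theorem~\ref{thm:main} with $(B,M,H)$ replaced by $(2B,3,2H)$. By~\eqref{eq:E} and~\eqref{eq:Efinal},
\[
\limsup_{k\to\infty}S(\{k-2B,\dots,k-1\})^{1/2}\le\tfrac43\cdot260\sqrt{\gamma\xi}\,\E .
\]
Consider two vectors whose blocks are all taken from true states within one interval of $4B$ ticks. Apply~\eqref{eq:cs} to each half of that interval. If the interval is late enough, the vectors differ by at most $\zeta=1250\sqrt{\gamma\xi}\,\E$.

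Let $y(j)$ have blocks $y_i(j)=x_i(o_i+jB)$. Agent $i$ passes from $y_i(j)$ to $y_i(j+1)$ by one computation, at a tick in $[jB,(j+2)B)$. That computation reads blocks from ticks in $((j-1)B,(j+2)B)$ and uses a sample taken within $\Delta+2H$ of $t(jB)$. For large $j$ we thus have
\[
y(j+1)=\Pi_\X\Big[y(j)-\gamma\big(\nabla f(y(j);t(jB))+w(j)\big)\Big],\qquad
\|w(j)\|\le V(\Delta+2H)+L\sqrt N\zeta .
\]
Since $\gamma\le1/L$, the exact projected gradient map is a $(1-\gamma\xi)$-contraction that fixes $x^*(t(jB))$. By Lemma~\ref{lem:drift}, this point moves by at most $VH/\xi$ from $j$ to $j+1$. Hence
\[
\limsup_{j\to\infty}\|y(j)-x^*(t(jB))\|\le\E+\frac{2VH+L\sqrt N\zeta}{\xi}.
\]
Passing to $x(k)$ and $x^*(t(k))$ for $jB\le k<(j+1)B$ adds at most $\zeta+VH/\xi$. Now~\eqref{eq:paced} follows from $VH/\xi\le\gamma\xi\E$ and $\gamma\xi\le\sqrt{\gamma\xi}\le L\sqrt{N\gamma/\xi}$.

For the converse it suffices to treat one coordinate. Take $f(x;t)=\frac\xi2(x-c(t))^2$, sampled at the multiples of $\Delta$. On each interval $[2l\Delta,(2l+2)\Delta]$, let $c$ move linearly from $0$ to $\pm V\Delta/\xi$ at the midpoint and back to $0$. Samples taken before time $(2l+1)\Delta$ do not reveal the sign. At the last tick before that time, $|c|\ge V(\Delta-H)/\xi$. For each $l$ in turn, choose the sign opposite to that of the algorithm's output at this tick.
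\end{proof}

Let $H\to0$ with $\gamma$ proportional to $\sqrt H$. Both bounds in Theorem~\ref{thm:paced} then tend to $V\Delta/\xi$, which is therefore the exact minimax error in this limit.

\section{Conclusion}\label{sec:concl}

For smooth strongly convex objectives, asynchronous sampling costs asynchronous BCD a worst-case error of order $\sqrt M\,V\Delta/\xi$. With fast computation, local pacing reduces this to the optimal value $V\Delta/\xi$. In Theorem~\ref{thm:lower}, the number of agents and the condition number are chosen as functions of $M$. The sharp dependence on $M$ when either of them is held fixed remains open.

\appendices

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}

Let $F=f(\cdot;t(k_j))$. For $l\in W_j$ we have $0\le t(k_j)-\theta_i(l)\le\Delta+H_j$. For $y\in\X$, applying Assumption~\ref{as:drift} at $y$ and then the Lipschitz property of the gradient gives
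\begin{equation}\label{eq:graderr}
\|\nabla_iF(y)-u_i(l)\|\le V_i(\Delta+H_j)+L\|y-x^i(l)\| .
\end{equation}

\emph{Proof of~\eqref{eq:descent}.} Let $l\in W_j$. The non-negative ticks in $\{l-B+1,\dots,l\}$ lie in $W_{j-1}\cup W_j$, where $W_{-1}=\emptyset$. Thus~\eqref{eq:cs} gives
\[
\|x(l+1)-x^i(l)\|\le\sqrt{M(S_j+S_{j-1})}.
\]
Convexity gives $F(x(l+1))-F(x(l))\le\nabla F(x(l+1))^Ts(l)$. For $l\in\K^i$, the projection inequality gives $u_i(l)^Ts_i(l)\le-\|s_i(l)\|^2/\gamma_i(l)$. We sum over $W_j$, apply~\eqref{eq:graderr} with $y=x(l+1)$, and then use~\eqref{eq:cs}:
\begin{align*}
F(x(k_j))-F(x(k_{j-1}))
&\le-\frac{S_j}\gamma+\sum_{i=1}^N\Big(V_i(\Delta+H_j)+L\sqrt{M(S_j+S_{j-1})}\Big)\sum_{l\in W_j}\|s_i(l)\|\\
&\le-\frac{S_j}\gamma+\varepsilon_j\sqrt{MS_j}+LM\sqrt N\sqrt{S_j(S_j+S_{j-1})}\\
&\le-\frac{S_j}\gamma+\Big(\frac{S_j}{8\gamma}+2\gamma M\varepsilon_j^2\Big)+\frac{2S_j+S_{j-1}}{4\gamma}.
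\end{align*}
Lemma~\ref{lem:drift} gives $e(x(k_{j-1});t(k_j))\le e(k_{j-1})+h_j$, and~\eqref{eq:descent} follows.

\emph{Proof of~\eqref{eq:errbound}.} Let $j\ge1$ and $y=x(k_j)$. Let $l_i$ be the last element of $W_j\cap\K^i$, so that $y_i=x_i(l_i+1)$. Define $w$ by
\[
w_i=\nabla_iF(y)-u_i(l_i)-s_i(l_i)/\gamma_i(l_i).
\]
The projection inequality gives $(\nabla F(y)-w)^T(v-y)\ge0$ for all $v\in\X$. By strong convexity,
\[
F(v)\ge F(y)+w^T(v-y)+\frac\xi2\|v-y\|^2\ge F(y)-\frac{\|w\|^2}{2\xi},
\]
so $\xi e(k_j)\le\|w\|$. Applying~\eqref{eq:cs} to $W_j$ and to $W_{j-1}$ gives $\|y-x^i(l_i)\|\le\sqrt{MS_j}+\sqrt{MS_{j-1}}$. Then~\eqref{eq:graderr} and $\gamma_i(l_i)\ge\gamma$ yield
\[
\|w\|\le\varepsilon_j+L\sqrt{NM}\big(\sqrt{S_j}+\sqrt{S_{j-1}}\big)+\frac{\sqrt{S_j}}\gamma
\le\varepsilon_j+\frac{3\sqrt{S_j}+\sqrt{S_{j-1}}}{2\gamma}\le\varepsilon_j+\sqrt{Z_j}.
\]
\hfill$\blacksquare$

\section{A Technical Lemma}

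We need a standard singular perturbation limit, which we prove for completeness. Let $\V\subseteq\R^n$ be a subspace with orthogonal projector $P$, and let $P^\perp=I-P$.

\begin{lemma}\label{lem:stiff}
Let $D$ be symmetric and positive definite. Let $K$ be the inverse of $PD^{-1}|_\V$, and let $P_D$ be the projector onto $\V$ along $D\V^\perp$. Let $A$ range over a compact set of matrices with $A\V\subseteq\V$ and $x^TAx\ge0$ for all $x$. Then $G_\lambda(s)=\exp(-sD(A+\lambda P^\perp))$ is uniformly bounded for $s,\lambda\ge0$. As $\lambda\to\infty$, uniformly in $A$:
\begin{enumerate}
\item[(i)] $G_\lambda(s)v\to\exp(-sKA)v$ for $v\in\V$, uniformly for $s$ in bounded intervals;
\item[(ii)] $G_\lambda(s)\to\exp(-sKA)P_D$ for each $s>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|x|^2=x^TD^{-1}x$. This quantity does not increase along solutions of $\dot x=-D(A+\lambda P^\perp)x$, which gives the uniform bound.

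For (i), let $y(s)=\exp(-sKA)v$. By the definition of $K$, the vector $w=D^{-1}\dot y+Ay$ lies in $\V^\perp$. The difference $z=G_\lambda v-y$ satisfies $z(0)=0$ and $D^{-1}\dot z=-(A+\lambda P^\perp)z-w$. Hence
\[
\frac12\frac{d}{ds}|z|^2\le-\lambda\|P^\perp z\|^2+\|w\|\,\|P^\perp z\|\le\frac{\|w\|^2}{4\lambda},
\]
and $w$ does not depend on $\lambda$.

For (ii), it remains to show that $G_\lambda(s)v\to0$ for $v\in D\V^\perp$. In the inner product of $|\cdot|$, the map $DP^\perp$ is self-adjoint and positive semidefinite, with range $D\V^\perp$. Thus $|\exp(-u\lambda DP^\perp)v|\le\exp(-c\lambda u)|v|$ for some $c>0$. Both terms on the right of
\[
G_\lambda(s)v=\exp(-s\lambda DP^\perp)v-\int_0^sG_\lambda(s-u)\,DA\exp(-u\lambda DP^\perp)v\,du
\]
therefore tend to zero.
\end{proof}

\section{Proof of Lemma~\ref{lem:orbit}}\label{app:orbit}

We first find a planar system with the required behavior, and then realize it by three successive approximations. In this appendix, $s\in[0,T]$ is a continuous variable and $\delta\in[0,\delta_1]$.

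\emph{Step 1: a property preserved by approximation.} Consider a family $\Phi_\delta(s)$ of linear maps on a subspace of $\R^n$ that contains $\Pl$. Call it \emph{good} if:
\begin{enumerate}
\item[(G1)] $\det(I-\Phi_0(T))>0>\det(I-\Phi_{\delta_1}(T))$;
\item[(G2)] whenever $\Phi_\delta(T)v=v$ and $\|v\|_\infty=1$, we have $\sup_s\dist_\infty(\Phi_\delta(s)v,\Pl)<\frac1{40}$.
\end{enumerate}
Suppose that $\Phi$ is good and continuous in $(\delta,s)$, and that every $\Phi_\delta(T)$ maps into a subspace $\mathcal W$. Let $\Phi^q$ be uniformly bounded families with $\Phi^q_\delta(T)\to\Phi_\delta(T)$ uniformly in $\delta$, and with $\Phi^q_\delta(s)v\to\Phi_\delta(s)v$ uniformly in $(\delta,s)$ for each $v\in\mathcal W$. We claim that $\Phi^q$ is good for all large $q$.

Property (G1) is clear. If (G2) failed infinitely often, a subsequence of the offending pairs $(\delta^q,v^q)$ would converge to some $(\delta,v)$ with $\Phi_\delta(T)v=v$ and $\|v\|_\infty=1$. Then $v\in\mathcal W$, so $\Phi^q_{\delta^q}(s)v^q\to\Phi_\delta(s)v$ uniformly in $s$. This contradicts (G2) for $\Phi$.

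\emph{Step 2: a rotating planar system.} Let
\[
\mu_1=\frac{2M}{M+1},\qquad\mu_2=\frac{M+1}2
\]
be the harmonic and arithmetic means of $1$ and $M$. Then $\mu_1\mu_2=M$ and $\mu_2-\mu_1=\frac{(M-1)^2}{2(M+1)}>\frac M4$. Set
\[
C_\delta=\diag(\mu_1,\mu_2)(I-\delta J),\qquad\omega=\frac{\delta_1(\mu_1+\mu_2)}2,\qquad T=\frac{2\pi}\omega .
\]
A direct calculation gives
\begin{equation}\label{eq:det}
\det(C_{\delta_1}+\omega J)=\mu_1\mu_2+(\omega-\mu_1\delta_1)(\omega-\mu_2\delta_1)=M-\frac{\delta_1^2(\mu_2-\mu_1)^2}{4}<0 .
\end{equation}

Let $h=T/m$, and let $U=\exp(h\omega J)$ be the rotation by $2\pi/m$. Consider the system
\begin{equation}\label{eq:planar}
\dot p=-U^jC_\delta U^{-j}p\qquad\text{for }s\in[jh,(j+1)h),\quad j=0,\dots,m-1 .
\end{equation}
Since $U^m=I$, its transition matrix over $[0,T]$ is $\Psi_\delta=(U^{-1}\exp(-hC_\delta))^m$. By the Lie product formula, $\Psi_{\delta_1}\to\exp(-T(C_{\delta_1}+\omega J))$ as $m\to\infty$. By~\eqref{eq:det}, this limit has one eigenvalue in $(0,1)$ and one in $(1,\infty)$. Fix $m$ so large that $\det(I-\Psi_{\delta_1})<0$. We also have $\|\Psi_0\|<1$, so $\det(I-\Psi_0)>0$.

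\emph{Step 3: producing the two means.} Index the entries of $\sigma\in\Omega$ by $0,\dots,m-1$, and let $a_j=U^j(0,1)^T$. Let $\V\supset\Pl$ consist of the functions
\[
x(\sigma)=p+\sum_{j=0}^{m-1}c_j\sigma_ja_j,\qquad p\in\R^2,\ c\in\R^m .
\]
The coordinates $(p,c)$ are orthonormal for the inner product $2^{-m}x^Ty$. The matrix $A_\delta=I-\delta\widehat J$ satisfies $x^TA_\delta x=\|x\|^2$, and it acts on $\V$ by $(p,c)\mapsto((I-\delta J)p,c)$.

In \emph{mode} $(j,\pm)$, call the two owners of $x(\sigma)$ \emph{fast} if $\sigma_j=\pm1$. Let $D_{j,\pm}$ be the diagonal matrix with entry $M$ for fast agents and $1$ for all others. Its inverse multiplies $x(\sigma)$ by $\alpha\mp\beta\sigma_j$, where $\alpha=\frac12(1+\frac1M)$ and $\beta=\frac12(1-\frac1M)$. Monomials of odd degree in $\sigma$ have mean zero, so on $\V$
\[
2^{-m}x^TD_{j,\pm}^{-1}x=\alpha\big(\|p\|^2+\|c\|^2\big)\mp2\beta c_j\,a_j^Tp .
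\]
Let $P$ be the orthogonal projector onto $\V$, and let $K_{j,\pm}$ be the inverse of $PD_{j,\pm}^{-1}|_\V$. Since $\alpha^2-\beta^2=1/M$, it acts on the two coordinates $(a_j^Tp,c_j)$ as
\[
M\begin{bmatrix}\alpha&\pm\beta\\\pm\beta&\alpha\end{bmatrix},\qquad\text{where }M\alpha=\mu_2 .
\]
On their orthogonal complement it acts as the scalar $1/\alpha=\mu_1$. The off-diagonal entries cancel in $\bar K_j=\frac12(K_{j,+}+K_{j,-})$. Thus $\bar K_j$ acts on $p$ as $U^j\diag(\mu_1,\mu_2)U^{-j}$ and on $c$ as a positive diagonal matrix.

Consider $\dot x=-\bar K_jA_\delta x$ on $\V$ for $s\in[jh,(j+1)h)$. Since $U$ commutes with $J$, its $p$-component is~\eqref{eq:planar}. Each entry of $c$ evolves separately and is multiplied over $[0,T]$ by a number in $(0,1)$. The transition maps therefore satisfy (G1). Any fixed vector has $c=0$, so its trajectory stays in $\Pl$ and (G2) holds.

Now divide each interval $[jh,(j+1)h)$ into $2q$ equal pieces, and assign the modes $(j,+)$ and $(j,-)$ to them alternately. Write $D(s)$ and $K(s)$ for the matrices of the mode at time $s$. By the Lie product formula, the transition maps of
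\begin{equation}\label{eq:reduced}
\dot x=-K(s)A_\delta x
\end{equation}
converge to those just considered as $q\to\infty$, uniformly in $(\delta,s)$. By Step 1, we can fix $q$ so that the transition maps $\Phi_\delta(s)$ of~\eqref{eq:reduced} are good.

\emph{Step 4: replacing the subspace by a penalty.} The maps $\Phi_\delta(s)P_{D(0)}$ on $\R^n$ are also good, because the determinants in (G1) and the fixed vectors are unchanged. Let $\Phi^\lambda_\delta(s)$ be the transition maps of
\begin{equation}\label{eq:full}
\dot x=-D(s)(A_\delta+\lambda P^\perp)x .
\end{equation}
Apply Lemma~\ref{lem:stiff} on each of the $2qm$ pieces in turn. The maps $\Phi^\lambda_\delta(s)$ are uniformly bounded. As $\lambda\to\infty$, we have $\Phi^\lambda_\delta(T)\to\Phi_\delta(T)P_{D(0)}$ uniformly in $\delta$, and $\Phi^\lambda_\delta(s)v\to\Phi_\delta(s)v$ uniformly in $(\delta,s)$ for $v\in\V$. By Step 1 with $\mathcal W=\V$, we can fix $\lambda$ so that $\Phi^\lambda$ is good. Set $Q_0=I+\lambda P^\perp$, so that $A_\delta+\lambda P^\perp=Q_0-\delta\widehat J$.

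\emph{Step 5: the schedule.} A \emph{round} in a given mode consists of $B$ ticks. All agents compute at its first tick, only the fast agents compute at the next $M-1$ ticks, and no agent computes at the remaining ticks. Any sequence of rounds satisfies Assumption~\ref{as:async}. Under~\eqref{eq:linear}, a round in a mode with matrix $D$ multiplies the state by
\[
I-\gamma D(Q_0-\delta\widehat J\,)+O(\gamma^2),
\]
uniformly in $\delta$. For $l=0,\dots,\lfloor T/\gamma\rfloor-1$, run round $l$ in the mode at time $l\gamma$, and repeat this cycle forever.

Let $\Gamma_\delta(s)$ be the product of the matrices of the first $\lfloor s/\gamma\rfloor$ rounds. This is an Euler approximation of~\eqref{eq:full}, whose coefficients are constant on finitely many intervals. Hence $\Gamma_\delta(s)\to\Phi^\lambda_\delta(s)$ uniformly as $\gamma\to0$. By Step 1, there is $\gamma_0>0$ such that $\Gamma$ is good for every $\gamma\le\gamma_0$. During each round of the first cycle, the state moves by $O(\gamma)\|x(0)\|_\infty$. We decrease $\gamma_0$ so that this movement is at most $\frac1{40}\|x(0)\|_\infty$ in the norm $\|\cdot\|_\infty$.

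The function $\delta\mapsto\det(I-\Gamma_\delta(T))$ is a polynomial, and by (G1) it has a zero $\delta\in(0,\delta_1)$. A non-zero fixed vector of $\Gamma_\delta(T)$ starts a periodic orbit. By (G2) and the choice of $\gamma_0$, every point of this orbit is within $\frac1{20}\|x(0)\|_\infty$ of $\Pl$. Dividing the orbit by $\max_k\|x(k)\|_\infty$ proves (a). Finally, $\det(I-\Gamma_{\delta_1}(T))<0$ implies that $\Gamma_{\delta_1}(T)$ has a real eigenvalue greater than $1$, which proves (b). \hfill$\blacksquare$

\begin{thebibliography}{13}

\bibitem{simonetto}
A.~Simonetto, E.~Dall'Anese, S.~Paternain, G.~Leus, and G.~B. Giannakis, ``Time-varying convex optimization: Time-structured algorithms and applications,'' \emph{Proc. IEEE}, vol.~108, no.~11, 2020.

\bibitem{bbh}
G.~Behrendt, Z.~I. Bell, and M.~Hale, ``Distributed asynchronous time-varying quadratic programming with asynchronous objective sampling,'' arXiv:2411.11732, 2024.

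\bibitem{bh}
G.~Behrendt and M.~Hale, ``Technical report: A totally asynchronous algorithm for tracking solutions to time-varying convex optimization problems,'' arXiv:2110.06705, 2021.

\bibitem{blbh}
G.~Behrendt, M.~Longmire, Z.~I. Bell, and M.~Hale, ``Distributed asynchronous discrete-time feedback optimization,'' arXiv:2312.00646, 2023.

\bibitem{pooley}
A.~Pooley and M.~Hale, ``Technical report: Asynchronous distributed trajectory estimation of multi-robot systems,'' arXiv:2607.01106, 2026.

\bibitem{bernstein}
A.~Bernstein and E.~Dall'Anese, ``Asynchronous and distributed tracking of time-varying fixed points,'' arXiv:1804.09768, 2018.

\bibitem{tseng}
P.~Tseng, ``On the rate of convergence of a partially asynchronous gradient projection algorithm,'' \emph{SIAM J. Optim.}, vol.~1, no.~4, 1991.

\bibitem{zhou}
Y.~Zhou, Y.~Yu, W.~Dai, Y.~Liang, and E.~P. Xing, ``Distributed proximal gradient algorithm for partially asynchronous computer clusters,'' arXiv:1704.03540, 2017.

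\bibitem{wang}
Z.~Wang, X.~Yi, M.~M. Zavlanos, and K.~H. Johansson, ``First- and zeroth-order learning in asynchronous games,'' arXiv:2508.09111, 2025.

\bibitem{milton}
G.~W. Milton, \emph{The Theory of Composites}. Cambridge University Press, 2002.

\bibitem{markus}
L.~Markus and H.~Yamabe, ``Global stability criteria for differential systems,'' \emph{Osaka Math. J.}, vol.~12, 1960.

\bibitem{swenson}
B.~Swenson, S.~Kar, J.~Xavier, and D.~S. Leslie, ``Robustness properties in fictitious-play-type algorithms,'' arXiv:1609.08830, 2016.

\bibitem{bt}
D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

\end{thebibliography}

\end{document}
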